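\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\IMSE}{\operatorname{IMSE}}
\newcommand{\op}{\mathrm{op}}

\title{Optimal Rates of Spectral Density Estimation\\ for Functional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the autocovariance operators of a functional time series are summable in Hilbert--Schmidt norm with weights $|u|^p$, $p\ge1$. The integrated mean square error (IMSE) associated with flat-top estimation of the spectral density operator is then $T^{-2p/(2p+1)}$. We give an estimator with the faster rate $T^{-(2p+1)/(2p+2)}$ under four moments and a weak dependence condition that covers all $L^4$-$m$-approximable series. The estimator is positive semi-definite and does not use $p$. Its rate is minimax, and no monotone lag window reaches it with any bandwidth rule. We also show that fourth-order conditions alone cannot give the improvement. Finally, we drop the trace control that is needed in infinite dimensions. For Gaussian series whose spectral trace is bounded in $L^r$, $1\le r\le2$, the minimax rate is $T^{-(2p+1)/(2p+1+2/r)}$.

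\medskip\noindent
{\bf Keywords:} Functional time series; spectral density operator; minimax rate; adaptive estimation; thresholding
\end{abstract}

\section{Introduction}

The serial dependence of a stationary sequence of random curves is summarized, to second order, by its spectral density operator $\F_\omega$. Panaretos and Tavakoli (2013) \cite{PT} estimated this operator by smoothing the periodogram. Zhu and Politis (2018) \cite{ZP} reduced the bias with the flat-top kernels of Politis and Romano (1995) \cite{PR}. Their main result, Theorem 2.3, states that under the cumulant conditions $C(p,2)$ and $C(1,4)$, recalled in Section 2, the estimator with bandwidth $B_T$ satisfies
\begin{equation}\label{old}
\IMSE=O(B_T^{2p})+O(B_T^{-1}T^{-1}).
\end{equation}
When $p$ is known, this leads to the rate $T^{-2p/(2p+1)}$.

Later work has widened the scope of lag-window estimation. Van Delft (2020) \cite{vD} obtained rates and limit laws under summable physical dependence, Characiejus and Rice (2020) \cite{CR} gave a plug-in bandwidth, and Li, Qiao, Wu and Dette (2025) \cite{LQWD} treated high-dimensional functional series. The closest optimality result is that of Kartsioukas, Stoev and Hsing (2023) \cite{KSH}. They assume summability in trace norm and show that lag windows are rate optimal at a fixed frequency. We shall see that this optimality does not extend to the integrated risk.

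The reason is that $C(p,2)$ is a weighted $\ell^1$ constraint. In the Gaussian sequence model, nonlinear rules beat linear ones under such constraints; see Donoho, Liu and MacGibbon (1990) \cite{DLM} and Donoho and Johnstone (1998) \cite{DJ}. For scalar series, thresholding of sample autocovariances was studied by Paparoditis and Politis (2012) \cite{PaPo} and Xiao and Wu (2012) \cite{XW}. Adaptive spectral estimation over Besov classes was studied by Neumann (1996) \cite{Neu} and Comte (2001) \cite{Com}. To our knowledge, the optimal IMSE under $C(p,2)$ has not been determined.

In this paper we keep the flat part of the lag window and let the data determine the rest. This replaces (\ref{old}) by
\begin{equation}\label{new}
\IMSE=O\big(\min\{B_T^{2p},\,B_T^{p}T^{-1/2}\}\big)+O(B_T^{-1}T^{-1}).
\end{equation}
The resulting rate is $T^{-(2p+1)/(2p+2)}$, which for $p=1$ is $T^{-3/4}$ in place of $T^{-2/3}$. A single estimator attains it for all $p\ge1$, with four moments and no logarithmic loss. We also determine what the hypotheses contribute, by proving matching upper and lower bounds in each of the following cases.
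\begin{center}
\begin{tabular}{l|l}
Hypotheses besides $C(p,2)$ & Minimax IMSE\\ \hline
variance bounds and near independence of distant blocks & $T^{-(2p+1)/(2p+2)}$\\
variance bounds only & $T^{-2p/(2p+1)}$\\
Gaussian, with $\tr\F_\omega$ bounded in $L^r$, $1\le r\le2$ & $T^{-(2p+1)/(2p+1+2/r)}$
\end{tabular}
\end{center}
The case $r=1$ only bounds $\E\|X_0\|^2$, and its rate is slower than $T^{-2p/(2p+1)}$. In fact, in infinite dimensions (\ref{old}) needs a trace hypothesis that is not stated in \cite{ZP}; we give a counterexample.

Section 2 introduces the estimator and establishes (\ref{new}). Section 3 makes it adaptive and positive semi-definite. Section 4 contains the lower bounds for the first two rows of the table, and Section 5 treats the third. All proofs are in Section 6.

\section{Spectral density operator estimation}

Let $\{X_t\}_{t\in\mathbb Z}$ be a strictly stationary, mean zero sequence in $H=L^2([0,1],\mathbb R)$, observed for $0\le t<T$. We write $\|\cdot\|$ both for the norm of $H$, or of its complexification, and for the Hilbert--Schmidt norm, which is the $L^2$ norm of the kernel. Put $\|\xi\|_{L^q}=(\E\|\xi\|^q)^{1/q}$ and $x\otimes y=\langle\cdot,y\rangle x$, and define
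\[
R_u=\E\,X_u\otimes X_0,\qquad
\F_\omega=\frac1{2\pi}\sum_{u\in\mathbb Z}R_ue^{-iu\omega},\qquad
\IMSE(\hat\F)=\int_{-\pi}^{\pi}\E\|\hat\F_\omega-\F_\omega\|^2d\omega .
\]
Condition $C(l,k)$ of \cite{PT,ZP} asks that $\sum_{t_1,\dots,t_{k-1}}(1+|t_j|^l)\|\cum(X_{t_1},\dots,X_{t_{k-1}},X_0)\|$ be finite for each $j<k$. Throughout, $p\ge1$ is real and we use $C(p,2)$ in the form
\begin{equation}\label{Cp}
\sum_{u\in\mathbb Z}(1+|u|^p)\|R_u\|\le L .
\end{equation}
For $n\ge1$, consider the three blocks $I_j=\{2jn,\dots,2jn+n-1\}$, $j=0,1,2$.

\medskip\noindent
{\bf Condition D.} There is a constant $K$ such that the following hold for every $n\ge1$.
\begin{itemize}
\item[(D1)] $\E\|X_0\|^4\le K$, and $\E\|\sum_{t=1}^n(X_{t+u}\otimes X_t-R_u)\|^2\le Kn$ for all $u$.
\item[(D2)] $\var\big(\sum_u\sum_{t=1}^n\langle\Delta_u,X_{t+u}\otimes X_t\rangle\big)\le Kn\sum_u\|\Delta_u\|^2$ for all finitely supported sequences of Hilbert--Schmidt operators $\Delta_u$.
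\item[(D3)] Possibly on a larger probability space, there are three independent blocks $(X_t^*)_{t\in I_j}$, $j=0,1,2$, with $\|X_t-X_t^*\|_{L^4}\le K/n$.
\end{itemize}
Parts (D1) and (D2) involve only moments up to order four, and (D1) is what produces the variance term in (\ref{old}). Part (D3) says that distant blocks are nearly independent.

\begin{proposition}\label{suff}
(a) Let $X_t=G((\varepsilon_{t+j})_{j\in\mathbb Z})$ with i.i.d.\ $\varepsilon_j$, and put $\eta_k=\|X_0-\E(X_0\mid\varepsilon_j,|j|<k)\|_{L^4}$. If $\sum_{k\ge0}\eta_k<\infty$, then Condition D holds, with $K$ depending only on this sum.

(b) If $\E\|X_0\|^4<\infty$, then $C(0,2)$ and $C(0,4)$ imply (D2). They also imply (D1) when
\[
\sum_h(\tr R_h)^2+\sup_u\sum_h|q_u(h)|<\infty,\qquad
q_u(h)=\sum_{j,k}\cum(X_{h+u,j},X_{h,k},X_{u,j},X_{0,k}),
\]
where $X_{t,j}$ are the coordinates of $X_t$ in an orthonormal basis. This last requirement is automatic for a series with values in a finite-dimensional subspace.
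\end{proposition}

\begin{remark}
Part (a) includes the $L^4$-$m$-approximable series of H\"ormann and Kokoszka (2010) \cite{HK}. A linear process $\sum_{s\in\mathbb Z}A_s\varepsilon_{t-s}$ with centered innovations, $\E\|\varepsilon_0\|^4<\infty$ and $\sum_s(1+|s|^p)\|A_s\|_{\op}<\infty$ satisfies both (\ref{Cp}) and Condition D. The contracted cumulant $q_u(h)$ is of the kind used in \cite{KSH}.
\end{remark}

We now define the estimator. Let $T\ge20$, $n=\lfloor T/5\rfloor$ and $N=\lfloor\sqrt n\rfloor$. Block $I_j$ provides the unbiased estimates
\[
\hat R^{(j)}_u=\frac1{n-N}\sum_{t=2jn}^{2jn+n-N-1}X_{t+u}\otimes X_t,\qquad 0\le u\le N,
\]
and $\hat R^{(j)}_{-u}$ is the adjoint of $\hat R^{(j)}_u$. For an integer $m\ge1$, which plays the role of $1/B_T$, set $\tau_u=|u|/(m\sqrt n)$ and
\[
\lambda_m(u)=\begin{cases}1,&|u|\le m,\\[1mm]
\min\Big\{1,\dfrac{(\|\hat R^{(0)}_u\|-\tau_u)_+}{\|\hat R^{(1)}_u\|}\Big\},&|u|>m,\end{cases}
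\]
where a ratio with zero denominator is read as $0$. The estimator is
\begin{equation}\label{est}
\hat\F^{m}_\omega=\frac1{2\pi}\sum_{|u|\le N}S^m_ue^{-iu\omega},\qquad S^m_u=\lambda_m(u)\hat R^{(1)}_u .
\end{equation}
Beyond the flat region, a spurious lag can be large only if it is large in two nearly independent blocks. This is why four moments suffice.

\begin{theorem}\label{fixed}
Assume (\ref{Cp}) and Condition D. There is a constant $C=C(K,L)$ such that, for all $T\ge20$ and $m\ge1$,
\[
\IMSE(\hat\F^m)\le C\rho_T(m),\qquad
\rho_T(m)=\frac mT+\sum_{|u|>m}\min\Big\{\|R_u\|^2,\frac{u^2}{m^2T}\Big\}.
\]
Moreover, $\rho_T(m)\le m/T+\min\{L^2m^{-2p},Lm^{-p}T^{-1/2}\}$. Hence (\ref{new}) holds with $B_T=1/m$, and $m=\lceil T^{1/(2p+2)}\rceil$ gives $\IMSE(\hat\F^m)=O(T^{-(2p+1)/(2p+2)})$.
\end{theorem}

\section{Bandwidth choice and positive semi-definite estimation}

We choose $m$ by validation on the third block. For independent data this is a standard device; see Wegkamp (2003) \cite{Weg}. Let $\mathcal M=\{2^k:k\ge0,\ 2^k<2N\}$, and let $\hat m$ be the smallest minimizer over $\mathcal M$ of
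\[
\sum_{|u|\le N}\|S^m_u-\hat R^{(2)}_u\|^2 .
\]
Each $\hat\F^{\hat m}_\omega$ is self-adjoint and of finite rank. As in \cite{ZP}, we set its negative eigenvalues to zero, and we call the result $\tilde\F_\omega$. This estimator depends on the data alone. The next theorem is our main result.

\begin{theorem}\label{main}
Assume (\ref{Cp}) and Condition D. There is a constant $C=C(K,L)$ such that, for all $T\ge20$,
\[
\IMSE(\tilde\F)\le C\Big\{\min_{m\ge1}\rho_T(m)+\frac{\log T}{T}\Big\}.
\]
In particular, for every $p\ge1$ for which (\ref{Cp}) holds,
\[
\IMSE(\tilde\F)\le C(p,K,L)\,T^{-(2p+1)/(2p+2)} .
\]
If $\|R_u\|$ decays geometrically, the same estimator has $\IMSE(\tilde\F)=O(T^{-1}\log T)$.
\end{theorem}

\section{Optimality of the rate}

Fix $p\ge1$ and $K,L>0$. Let $\mathcal P$ be the class of series satisfying (\ref{Cp}) and Condition D. Let $\mathcal P_0$ be the larger class in which (D3) is not required. Infima below are over all estimators, and $c>0$ does not depend on $T$.

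\begin{theorem}\label{lower}
The following hold for all large $T$.
\begin{itemize}
\item[(a)] $\inf_{\hat\F}\sup_{\mathcal P}\IMSE(\hat\F)\ge cT^{-(2p+1)/(2p+2)}$.
\item[(b)] Let $\hat R_u$ be the usual sample autocovariance operators, with divisor $T$, and let $\hat\F_\omega=(2\pi)^{-1}\sum_{|u|<T}\lambda_{|u|}\hat R_ue^{-iu\omega}$. Suppose that $1\ge\lambda_1\ge\lambda_2\ge\dots\ge0$, where the weights may depend on the data in any way. Then $\sup_{\mathcal P}\IMSE(\hat\F)\ge cT^{-2p/(2p+1)}$.
\item[(c)] $\inf_{\hat\F}\sup_{\mathcal P_0}\IMSE(\hat\F)\asymp T^{-2p/(2p+1)}$.
\end{itemize}
All three lower bounds remain true for two-dimensional series whose fourth cumulants vanish.
\end{theorem}

\begin{remark}
Part (b) applies to the lag-window estimators built from the three flat-top functions in \cite{ZP}, with any bandwidth rule. By part (c), (D3) cannot be deleted from Theorem \ref{main}, even if $C(l,4)$ is assumed for every $l$.
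\end{remark}

\section{Estimation under weak trace conditions}

We turn to (D1). The variance of a sample autocovariance operator involves $\sum_h(\tr R_h)^2$, which Hilbert--Schmidt norms do not control.

\begin{proposition}\label{counter}
There is a Gaussian series satisfying $C(l,k)$ for all $l$ and $k$ such that, for every $p$, the flat-top estimator of \cite{ZP} with $B_T=T^{-1/(2p+1)}$ has $\IMSE\to\infty$ along even $T$.
\end{proposition}

A different estimator still converges at a polynomial rate. Put $g(\omega)=\tr\F_\omega\in[0,\infty]$, so that $\int g=\E\|X_0\|^2$. For $1\le r\le2$, let $\mathcal G_r$ be the class of centered stationary Gaussian series satisfying (\ref{Cp}) and $(\int g^r)^{1/r}\le L$. No part of Condition D is assumed.

The idea is to discard the frequencies where $g$ is large and to fit the rest. Take the taper $h_t\propto\min(t+1,n-t)$, $0\le t<n$, with $2\pi\sum h_t^2=1$. Let $\kappa(x)=n(1+n|x|)^{-2}$, where $|x|$ is the distance from $x$ to $2\pi\mathbb Z$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. With $*$ denoting convolution on the circle, define
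\begin{equation}\label{mM}
m=\lfloor T^{1/(2p+1+2/r)}\rfloor,\qquad M=(1+4L)(4m)^{1/r},
\end{equation}
\[
J_j(\omega)=\sum_{t=0}^{n-1}h_tX_{2jn+t}e^{-it\omega},\qquad
\hat g=\kappa*\|J_0\|^2,\qquad w=\varphi(\hat g/M).
\]
Let $\check\F$ minimize
\begin{equation}\label{wls}
\int_{-\pi}^{\pi}w(\omega)\,\|J_1(\omega)\otimes J_1(\omega)-P(\omega)\|^2d\omega
\end{equation}
over all $P(\omega)=(2\pi)^{-1}\sum_{|u|<n}P_ue^{-iu\omega}$ with $\sum_u(1+|u|^p)\|P_u\|\le L$. If $w\not\equiv0$, the criterion is strongly convex on this closed convex set, so the minimizer exists, is unique and is continuous in the data. If $w\equiv0$, take $\check\F=0$.

\begin{theorem}\label{gauss}
For $p\ge1$, $1\le r\le2$ and $L>0$, as $T\to\infty$,
\[
\inf_{\hat\F}\sup_{\mathcal G_r}\IMSE(\hat\F)\asymp\sup_{\mathcal G_r}\IMSE(\check\F)\asymp T^{-(2p+1)/(2p+1+2/r)} .
\]
\end{theorem}

\begin{remark}
Every Gaussian series satisfying the hypotheses of \cite{ZP} lies in $\mathcal G_1$ for some $L$. Under those hypotheses alone, the Gaussian minimax rate is therefore $T^{-(2p+1)/(2p+3)}$. The rate on $\mathcal G_r$ is faster than $T^{-2p/(2p+1)}$ exactly when $r>4p/(2p+1)$. Unlike $\tilde\F$, the estimator $\check\F$ uses $p$, $r$ and $L$, and we make no claim for it outside the Gaussian case.
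\end{remark}

\section{Appendix: Proofs}

We write $a\lesssim b$ for $a\le Cb$, where $C$ does not depend on $T$ or on the series within the class considered. We use without comment the identity $\int\|(2\pi)^{-1}\sum_uP_ue^{-iu\omega}\|^2d\omega=(2\pi)^{-1}\sum_u\|P_u\|^2$. By Young's inequality, the covariance operator of any finite stretch of the series has operator norm at most $\sum_u\|R_u\|$. We also use that, on Gaussian polynomials of bounded degree, all $L^q$ norms with $1\le q<\infty$ are equivalent, with constants free of the dimension \cite[Chapter 5]{Jan}.

\subsection{Proof of Proposition \ref{suff}}

The variable in (D2) is $Q=\sum_{s,t}\langle X_s,A_{st}X_t\rangle$ with $A_{st}=\Delta_{s-t}1\{1\le t\le n\}$. Note that $\sum_{s,t}\|A_{st}\|^2=n\sum_u\|\Delta_u\|^2$.

(a) Some $k\le n/2$ has $\eta_k\le2n^{-1}\sum_j\eta_j$. Then $X_t^*=\E(X_t\mid\varepsilon_j,|j-t|<k)$ gives (D3).

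For (D1) and (D2) we use the coupling method of Wu (2005) \cite{Wu}. A superscript $[k]$ means that $\varepsilon_k$ is replaced by an independent copy. Then $\|X_t-X_t^{[k]}\|_{L^4}\le\delta_{k-t}$, where $\delta_j=2\eta_{|j|}$ is summable. The Efron--Stein inequality, applied to each coordinate, gives $\E\|V-\E V\|^2\le\sum_k\E\|V-V^{[k]}\|^2$. For the sum $V$ in (D1),
\[
\|V-V^{[k]}\|_{L^2}\le\eta_0\sum_{t=1}^n(\delta_{k-t}+\delta_{k-t-u}),
\]
and Young's inequality yields (D1).

Next let $\Pi_k=\E(\cdot\mid\varepsilon_j,j\le k)-\E(\cdot\mid\varepsilon_j,j<k)$. Then $X_t=\sum_j\Pi_{t+j}X_t$ and $\|\Pi_{t+j}X_t\|_{L^4}\le\delta_j$. Burkholder's inequality in $H$, applied for each $j$, gives $\|\sum_tB_tX_t\|_{L^4}\lesssim(\sum_t\|B_t\|^2)^{1/2}$ for deterministic operators $B_t$. Since
\[
Q-Q^{[k]}=\sum_{s,t}\langle X_s-X_s^{[k]},A_{st}X_t\rangle+\sum_{s,t}\langle X_s^{[k]},A_{st}(X_t-X_t^{[k]})\rangle,
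\]
we obtain $\|Q-Q^{[k]}\|_{L^2}\lesssim\sum_s\delta_{k-s}\alpha_s$, where $\alpha_s^2=\sum_t(\|A_{st}\|^2+\|A_{ts}\|^2)$. Young's inequality now yields (D2).

(b) Expand $\var Q$ in cumulants. The two pairings contribute at most $2(\sum_u\|R_u\|)^2\sum\|A_{st}\|^2$. The remaining term is at most
\[
\sum_{s,t,s',t'}\|A_{st}\|\|A_{s't'}\|\,\|\cum(X_s,X_t,X_{s'},X_{t'})\|\lesssim\sum_{s,t}\|A_{st}\|^2,
\]
by $2ab\le a^2+b^2$ and $C(0,4)$. The same expansion shows that the expectation in (D1) equals
\[
\sum_{|h|<n}(n-|h|)\big\{(\tr R_h)^2+\tr(R_{h+u}R_{h-u})+q_u(h)\big\},
\]
and $\sum_h|\tr(R_{h+u}R_{h-u})|\le\sum_h\|R_h\|^2$. In dimension $d$ we have $(\tr R_h)^2\le d\|R_h\|^2$ and $|q_u(h)|\le d\|\cum(X_{h+u},X_h,X_u,X_0)\|$. \qed

\subsection{Proof of Theorem \ref{fixed}}

For sequences of operators write $\|A\|_N^2=\sum_{|u|\le N}\|A_u\|^2$. A star marks a quantity computed from the variables $X_t^*$ of (D3). Put $z=\sum_{j=0}^2\|\hat R^{(j)}-\hat R^{(j)*}\|_N$. By H\"older's inequality, $\|\hat R_u^{(j)}-\hat R_u^{(j)*}\|_{L^2}\lesssim1/n$. With (D1), this gives
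\begin{equation}\label{z}
\E z^2\lesssim N/n^2,\qquad \E\|\hat R^{(j)*}_u-R_u\|^2\lesssim1/n .
\end{equation}
For $|u|>m$, the operator $S_u^m$ is the projection of $\hat R_u^{(1)}$ onto the centered ball of radius $(\|\hat R_u^{(0)}\|-\tau_u)_+$. This projection is $1$-Lipschitz both in the point and in the radius. Hence
\begin{equation}\label{lip}
\sup_m\|S^m-S^{m*}\|_N\le z ,
\end{equation}
and it suffices to bound the risk of $S^{m*}$.

The lags $|u|\le m$ contribute $O(m/n)$ by (\ref{z}). Let $m<|u|\le N$, and let $a=\hat R_u^{(0)*}-R_u$ and $b=\hat R_u^{(1)*}-R_u$. These are independent. The projection moves $R_u+b$ by at most $\tau_u+\|a\|+\|b\|$. As $\tau_u^2\ge1/n$, it follows that $\E\|S_u^{m*}-R_u\|^2\lesssim\tau_u^2$.

If $\|R_u\|\le\tau_u/2$, then $S_u^{m*}=0$ unless $\|a\|>\tau_u/2$, and therefore
\[
\|S_u^{m*}-R_u\|\le2\|R_u\|+\|b\|\,1\{\|a\|>\tau_u/2\}.
\]
By independence and Chebyshev's inequality, the last term has second moment $O(n^{-2}\tau_u^{-2})$. So in all cases
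\[
\E\|S_u^{m*}-R_u\|^2\lesssim\min\{\|R_u\|^2,\tau_u^2\}+\frac{m^2}{nu^2}.
\]
The sum of the last term over $|u|>m$ is $O(m/n)$. The omitted lags contribute $\sum_{|u|>N}\|R_u\|^2\le L^2/N^2\lesssim1/n$. This proves the first claim.

Finally, the sum in $\rho_T(m)$ is at most $(\sum_{|u|>m}\|R_u\|)^2\le L^2m^{-2p}$. Since $\min(x^2,y^2)\le xy$ for $x,y\ge0$, it is also at most $m^{-1}T^{-1/2}\sum_{|u|>m}|u|\|R_u\|\le Lm^{-p}T^{-1/2}$. \qed

\subsection{Proof of Theorem \ref{main}}

Fix $m\in\mathcal M$, and put $x=\|S^{\hat m}-R\|_N$, $y=\|S^m-R\|_N$, $\xi=\hat R^{(2)}-R$ and $\xi^*=\hat R^{(2)*}-R$. The definition of $\hat m$ gives
\[
x^2\le y^2+2\langle\xi,S^{\hat m}-S^m\rangle_N .
\]
For $k\in\mathcal M$, let $v_k$ be the unit vector in the direction of $S^{k*}-S^{m*}$, or zero if this difference vanishes. Put $\zeta^2=\sum_{k\in\mathcal M}\langle\xi^*,v_k\rangle_N^2$. For a deterministic unit vector $v$, (D2) and (\ref{z}) give $\E\langle\xi^*,v\rangle_N^2\lesssim1/n$; here the negative lags are converted to positive ones by taking adjoints. The $v_k$ are independent of $\xi^*$, so $\E\zeta^2\lesssim T^{-1}\log T$.

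For every $k\in\mathcal M$, (\ref{lip}) and $\|\xi-\xi^*\|_N\le z$ imply
\[
\langle\xi,S^k-S^m\rangle_N\le2z\|\xi\|_N+(z+\zeta)\big(\|S^k-S^m\|_N+2z\big).
\]
Take $k=\hat m$ and use $\|S^{\hat m}-S^m\|_N\le x+y$. After absorbing the term linear in $x$, we find
\[
x^2\lesssim y^2+\zeta^2+z^2+z\|\xi\|_N .
\]
By (D1) and (\ref{z}), $\E z\|\xi\|_N\lesssim(N/n^2)^{1/2}(N/n)^{1/2}\le1/n$. Thus $\IMSE(\hat\F^{\hat m})\lesssim\IMSE(\hat\F^m)+T^{-1}\log T$ for every $m\in\mathcal M$.

Now let $m\ge1$ be arbitrary. If $m>N$, then $\hat\F^m=\hat\F^{\max\mathcal M}$. Otherwise there is $m'\in\mathcal M\cap[m,2m)$, and $\rho_T(m')\le2\rho_T(m)$. Theorem \ref{fixed} therefore gives the stated inequality for $\hat\F^{\hat m}$.

Among self-adjoint Hilbert--Schmidt operators, taking the positive part is the metric projection onto the closed convex cone of positive semi-definite operators. This cone contains $\F_\omega$, so $\|\tilde\F_\omega-\F_\omega\|\le\|\hat\F^{\hat m}_\omega-\F_\omega\|$. The two rates follow on taking $m=\lceil T^{1/(2p+2)}\rceil$ and $m=\lceil C\log T\rceil$ with $C$ large. \qed

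\subsection{Proof of Theorem \ref{lower}}

We begin with a form of the standard reduction to testing; see Tsybakov (2009) \cite{Tsy}.

\begin{lemma}\label{fano}
Let models be indexed by a set $\Omega\subset\{-1,1\}^D$ with $|\Omega|\ge2^{D-1}$. Suppose that the Kullback--Leibler divergences between their sample laws are at most $D/50$, and that $\int\|\F^\theta_\omega-\F^{\theta'}_\omega\|^2d\omega\ge\beta\,\#\{i:\theta_i\ne\theta_i'\}$. If $D$ exceeds an absolute constant, every estimator has maximal IMSE at least $\beta D/32$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, a Hamming ball of radius $D/4$ has at most $2^De^{-D/8}$ points. So $\Omega$ contains at least $e^{D/8}/2$ points at mutual distance at least $D/4$. By Fano's inequality, any test between them errs with average probability at least $1/2$ when $D$ is large. An error of the minimum distance test forces a loss of at least $\beta D/16$.
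\end{proof}

Let $Y_t$ and $W_t$, $t\in\mathbb Z$, be independent standard Gaussian vectors in $\mathbb R^d$, and consider
\begin{equation}\label{base}
V_t=(Y_t,Z_t),\qquad Z_t=\sum_{j=1}^m\Theta_jY_{t-j}+W_t .
\end{equation}
We identify $\mathbb R^{2d}$ with a subspace of $H$. Conditioning on all the $Y_t$ shows that, for $\ell$ consecutive observations, the divergence between two such models is at most
\begin{equation}\label{KL}
\frac\ell2\sum_j\|\Theta_j-\Theta_j'\|^2 .
\end{equation}
In this subsection $d=1$. It is enough to verify (\ref{Cp}) and the relevant parts of Condition D with constants free of $T$. Multiplying all the series by a small fixed number then gives the prescribed $K$ and $L$.

\medskip\noindent{\bf Part (a).}
Take $m=\lfloor T^{1/(2p+2)}\rfloor$ and $\Theta_j=\theta_j/(10\sqrt T)$, with $\theta\in\{-1,1\}^m$. Then $\sum_j(1+j)^p|\Theta_j|\lesssim1$. This gives (\ref{Cp}), and Proposition \ref{suff}(a) gives Condition D. The divergences are at most $m/50$ by (\ref{KL}). Since $\E Z_jY_0=\Theta_j$, Lemma \ref{fano} applies with $D=m$ and $\beta\asymp1/T$.

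\medskip\noindent{\bf Part (b).}
In parts (b) and (c), let $m=\lfloor T^{1/(2p+1)}\rfloor$ and $\delta^2=m/(6T)$. For $1\le u\le m$, let $P_{u,\pm}$ be the law of the series $(Y_t,Z_t)$ with
\[
Z_t=\pm\delta Y_{t-u}+\sqrt{1-\delta^2}\,W_t .
\]
As $\delta m^p\le1$, these series satisfy (\ref{Cp}) and Condition D uniformly.

Work under $P_{m,+}$, and put $\hat c_u=T^{-1}\sum_{t=0}^{T-1-u}Z_{t+u}Y_t$ and $\Sigma=\sum_{u=1}^{m-1}\hat c_u^2$. Conditioning on the $Y_t$ gives $\E\hat c_u^2\ge(1-\delta^2)(T-u)/T^2$, so $\E\Sigma\gtrsim\delta^2$. Since $\Sigma$ is a Gaussian polynomial of degree four, the Paley--Zygmund inequality gives $\PP(\Sigma\ge\E\Sigma/2)\gtrsim1$. Also $\PP(|\hat c_m|>3\delta/2)\lesssim1/(T\delta^2)\to0$.

Suppose that $\Sigma\ge\E\Sigma/2$ and $|\hat c_m|\le3\delta/2$. If $\lambda_m\ge1/2$, the lags $1\le u<m$, whose true coefficients vanish, have total squared error at least $\Sigma/4$. If $\lambda_m<1/2$, the error at lag $m$ is at least $\delta/4$. Hence $\IMSE\gtrsim\delta^2\asymp T^{-2p/(2p+1)}$.

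\medskip\noindent{\bf Part (c).}
For the upper bound, keep $\hat R_u^{(1)}$ for $|u|\le m$ and discard the other lags. By (D1) and (\ref{Cp}), the risk is $O(m/T+m^{-2p})$.

For the lower bound we construct a series that has the moments of Gaussian white noise up to order four, but whose sample law dominates a fixed multiple of the average of the $P_{u,\pm}$.

\emph{Step 1: approximate matching of moments.} Let $\ell=2T$, let $U$ be the cyclic shift $(Uy)_t=y_{t-1}$ of $\mathbb R^\ell$, and let $\gamma$ be the standard Gaussian law of $(Y,W)\in\mathbb R^\ell\times\mathbb R^\ell$. Let $\bar P$ be the law of $(Y,Z)$ with $Z=\pm\delta U^uY+\sqrt{1-\delta^2}W$, where the sign and $u\in\{1,\dots,m\}$ are uniform and independent. Put
\[
\Gamma=\frac1m\sum_{u=1}^m(U^uY)(U^uY)^\top,\qquad A=\{\delta^2\|\Gamma\|_{\op}\le1\},\qquad B=\delta^2(\Gamma-I)1_A .
\]
The row sums of the Gram matrix of the vectors $U^uY$ give
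\[
m\|\Gamma\|_{\op}\le\|Y\|^2+2\sum_{h=1}^{m-1}|\langle U^hY,Y\rangle| .
\]
In each $L^q$, the right side differs from $\ell$ by $O(m\sqrt\ell)=O(\ell^{5/6})$. On $A^c$ it exceeds $3\ell$. So $\PP(A^c)$ is \emph{negligible}, by which we mean $O(T^{-k})$ for every $k$.

Let $Q$ be the law under which $Y$ is standard Gaussian and $Z\mid Y\sim N(0,I-B)$. The matrix $I-B$ is positive semi-definite by the definition of $A$. Put $\mu=(\bar P+Q)/2$. Under $\mu$, the conditional law of $Z$ given $Y$ is symmetric, and
\begin{equation}\label{cond}
\E_\mu(ZZ^\top\mid Y)=I+\tfrac12\delta^2(\Gamma-I)1_{A^c}.
\end{equation}
Consider the $\mu$-means of the nonconstant orthonormal Hermite polynomials $f_1(Y)f_2(Z)$ of total degree at most four. They vanish when $\deg f_2$ is $0$, $1$ or $3$. When $\deg f_2=2$, they are uniformly negligible by (\ref{cond}) and H\"older's inequality, and there are $O(T^4)$ of them.

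When $\deg f_2=4$, we have $f_1=1$. Then $\bar P$ contributes nothing, because $Z$ is standard Gaussian under $\bar P$. Under $Q$, the Hermite generating function is $\E_Q\exp(v^\top Z-\|v\|^2/2)=\E\exp(-v^\top Bv/2)$. So the fourth Hermite tensor has mean three times the symmetrization of $\E B\otimes B$. The sum of the squared means is therefore $O(\|\E B\otimes B\|^2)$. Since $\E\Gamma=I$, the tensor $\E B\otimes B$ is, up to a negligible error, $\delta^4$ times the covariance operator of $\Gamma$. That operator acts on a space of dimension $\ell^2$. Its operator norm is at most $2$, because $\Gamma$ is an average of copies of $YY^\top$ and $\var(Y^\top CY)\le2\|C\|^2$ for every matrix $C$. Consequently
\[
\|\E B\otimes B\|\le2\ell\delta^4+o(1)=O(m^2/T)+o(1)\to0 .
\]
It follows that, for large $T$ and all polynomials $f$ of degree at most four,
\begin{equation}\label{dual}
|\mu(f)-\gamma(f)|\le o(1)\|f\|_{L^2(\gamma)}\le\|f\|_{L^1(\gamma)} .
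\end{equation}

\emph{Step 2: exact matching.} We correct $\mu$ by duality and hypercontractivity, an idea used for $k$-wise uniform distributions by O'Donnell and Zhao (2018) \cite{OZ}. By (\ref{dual}) and the Hahn--Banach theorem, there is a function $\psi$ with $|\psi|\le1$ such that $\mu(f)-\gamma(f)=\gamma(\psi f)$ for all these $f$. In particular $\gamma(\psi)=0$. Thus
\[
\nu=\tfrac12\mu+\tfrac12(1-\psi)\gamma
\]
is a probability measure with the same moments as $\gamma$ up to order four, and $\nu\ge\bar P/4$.

\emph{Step 3: the risk.} Concatenate independent blocks with law $\nu$, and shift the sequence by an independent uniform element of $\{0,\dots,\ell-1\}$. The resulting law $P_0$ is strictly stationary and has the moments of Gaussian white noise up to order four. It therefore satisfies (\ref{Cp}), (D1) and (D2), and its fourth cumulants vanish.

The sample falls inside one block with probability at least $1/2$. Since $T+m\le\ell$, the law of $T$ consecutive pairs under $\bar P$ is the average of the sample laws of the $P_{u,\pm}$. So the sample law of $P_0$ dominates one eighth of that average. The spectral densities of $P_0$ and $P_{u,\pm}$ are at integrated squared distance $\delta^2/\pi$. For any estimator, the triangle inequality now gives
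\[
8\IMSE_{P_0}+\frac1{2m}\sum_{u,\pm}\IMSE_{P_{u,\pm}}\ge\frac{\delta^2}{2\pi},
\]
which proves the lower bound. \qed

\subsection{Proof of Proposition \ref{counter}}

For each $k\ge1$, take $d_k=4^{k^2}$ scalar Gaussian series with autocovariance $k^{-2}d_k^{-1}(-1)^h(1-|h|/2^k)_+$. Let all of them be independent, and use them as the coordinates of $X_t$ in an orthonormal basis. Then
\[
\tr R_h=(-1)^h\sum_kk^{-2}(1-|h|/2^k)_+,\qquad \|R_h\|\le\sum_{k:\,2^k>|h|}2^{-k^2}.
\]
So $\E\|X_0\|^2<\infty$ and $C(l,2)$ holds for all $l$. The higher cumulants vanish.

Put $\omega_s=2\pi s/T$ and $D_s=(2\pi T)^{-1/2}\sum_{t=0}^{T-1}X_te^{-it\omega_s}$. If the flat-top function equals one on $[-c,c]$ and $m=\lfloor c/B_T\rfloor$, then for $|u|\le m$ the lag $u$ coefficient of the estimator of \cite{ZP} is
\[
\tilde R_u=\frac{2\pi}T\sum_{s=1}^{T-1}e^{iu\omega_s}D_s\otimes D_s .
\]
Expand $\sum_{|u|<m}(1-|u|/m)\|\tilde R_u\|^2$ as a double sum over $s,s'$. Each term is a value of the Fej\'er kernel times $(2\pi/T)^2|\langle D_s,D_{s'}\rangle|^2$, and so is nonnegative. For even $T$, keeping only $s=s'=T/2$ gives
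\[
\sum_{|u|<m}\|\tilde R_u\|^2\ge m(2\pi/T)^2\|D_{T/2}\|^4 .
\]
The group with $T\le2^k<2T$ shows that $\E\|D_{T/2}\|^2\gtrsim T/\log^2T$. Hence $\IMSE\ge c'm/\log^4T-O(1)\to\infty$. \qed

\subsection{Proof of Theorem \ref{gauss}}

Here $m$ and $M$ are given by (\ref{mM}), so the claimed rate is of order $m^{-2p-1}$.

\medskip\noindent{\bf Lower bound.}
Let $d=\lfloor T/m\rfloor\asymp m^{2p+2/r}$ and $\epsilon^2=m/(200T)$. A uniform sign matrix $\theta\in\{-1,1\}^{d\times d}$ has $\E\|\theta\theta^\top\|^2\le2d^3$. So the set $\Omega=\{\theta:\|\theta\theta^\top\|^2\le4d^3\}$ contains at least half of all sign matrices. For $\theta\in\Omega$, take $\Theta_j=\epsilon\theta/m$ in (\ref{base}), and put
\[
X_t=\frac sm\sum_{j=1}^mV_{t-j},\qquad s^2=c_0d^{-1/2}m^{-p}.
\]
With $a(\omega)=m^{-1}\sum_{j=1}^me^{-ij\omega}$, the spectral density is
\[
\F^\theta_\omega=\frac{s^2|a|^2}{2\pi}
\begin{pmatrix}I&\epsilon\bar a\theta^\top\\ \epsilon a\theta&I+\epsilon^2|a|^2\theta\theta^\top\end{pmatrix}.
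\]
We have $|a|\le1$, $\int|a|^2=2\pi/m$ and $\int|a|^6\gtrsim1/m$. As $\epsilon^2d\le1$, the block matrix has norm $O(\sqrt d)$ and trace at most $3d$. Hence $\|R_u\|\le\int\|\F^\theta_\omega\|d\omega\lesssim s^2\sqrt d/m$, while $R_u=0$ for $|u|>2m$. Therefore
\[
\sum_u(1+|u|^p)\|R_u\|\lesssim s^2\sqrt d\,m^p=c_0,\qquad
\Big(\int g^r\Big)^{1/r}\lesssim s^2d\,m^{-1/r}\lesssim c_0 .
\]
For small $c_0$, all these series belong to $\mathcal G_r$. The sample is a function of at most $2T$ consecutive $V_t$, so (\ref{KL}) bounds the divergences by $4T\epsilon^2d^2/m=d^2/50$. The lower left block shows that Lemma \ref{fano} applies with $D=d^2$ and $\beta\asymp s^4\epsilon^2/m$. The resulting bound is of order $s^4d/m\asymp m^{-2p-1}$.

\medskip\noindent{\bf Upper bound.}
Let $\hat h(x)=\sum_th_te^{-itx}$, so that $\int|\hat h|^2=1$. Define
\[
\bar g=\E\hat g=\kappa*|\hat h|^2*g,\qquad b=\min(\bar g,M),\qquad \chi=1\{\hat g\le2M\},\qquad \sigma=m^{-p-1}.
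\]
Since $\int\kappa\le2$,
\begin{equation}\label{b}
\int\bar g^{\,r}\le(2L)^r,\qquad \frac1n\int b^2\lesssim\frac{M^{2-r}}n\lesssim\sigma^2 .
\end{equation}
The first lemma controls leakage between frequencies and the randomness of $\hat g$.

\begin{lemma}\label{aux}
(i) $|\E\langle J_1(\omega),J_1(\omega')\rangle|\lesssim n^{-1}\kappa(\omega-\omega')\{\bar g(\omega)+\bar g(\omega')\}$. In particular, $\|J_1(\omega)\|_{L^q}\lesssim\bar g(\omega)^{1/2}$ for each fixed $q<\infty$.

(ii) $\PP(|\hat g(\omega)^{1/2}-\bar g(\omega)^{1/2}|\ge x)\lesssim e^{-cx^2}$ for $x\ge0$.

(iii) $\|\chi(\omega)\|_{L^q}\,\bar g(\omega)^k\lesssim b(\omega)^k$ for fixed $k\ge0$ and $q<\infty$.
\end{lemma}

\begin{proof}
(i) The taper is a constant of order $n^{-3/2}$ times the convolution of the indicators of two intervals of length about $n/2$. Hence $|\hat h|\lesssim n^{-1/2}\kappa$. The expectation equals $\int\hat h(\omega-\alpha)\overline{\hat h(\omega'-\alpha)}g(\alpha)d\alpha$. One of $|x|,|y|$ is at least $|x-y|/2$, so
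\[
\kappa(x)\kappa(y)\le4\kappa(x-y)\{\kappa(x)+\kappa(y)\}.
\]
This proves the bound with $\kappa*g$ in place of $\bar g$. For $|y|\le1/n$ we have $|\hat h(y)|^2\gtrsim n$ and $\kappa(x-y)\ge\kappa(x)/4$. Thus $\kappa\lesssim\kappa*|\hat h|^2$, and $\kappa*g\lesssim\bar g$. The moment bound follows from the case $\omega=\omega'$ and Gaussianity.

(ii) As a function of $(X_t)_{t\in I_0}\in H^n$, the quantity $\hat g(\omega)^{1/2}$ is a seminorm, and by the Cauchy--Schwarz inequality it is $1$-Lipschitz. The covariance operator of this vector has operator norm at most $L$. By Gaussian concentration, $\hat g^{1/2}$ deviates from its mean by $x$ or more with probability at most $2e^{-x^2/(2L)}$. Its variance is thus $O(1)$, so its mean is within $O(1)$ of $\bar g^{1/2}$.

(iii) This is clear if $\bar g\le4M$. Otherwise (ii) gives $\E\chi\lesssim e^{-c'\bar g}$, and $b=M\ge1$.
\end{proof}

Put $\bar\F_\omega=\E J_1(\omega)\otimes J_1(\omega)$ and $\Xi_\omega=J_1(\omega)\otimes J_1(\omega)-\bar\F_\omega$. The noise in (\ref{wls}) enters through $\xi_u=\int w(\omega)\Xi_\omega e^{iu\omega}d\omega$. The blocks $I_0$ and $I_1$ need not be close to independent in the sense of (D3), and the next lemma does not require this.

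\begin{lemma}\label{noise}
$\E\|\xi_u\|^4\lesssim\sigma^4$, uniformly in $u$.
\end{lemma}

\begin{proof}
We first bound the mean. Let $v=(v_t)_{t\in I_0}$ be the gradient of $w(\omega)$ with respect to $(X_t)_{t\in I_0}$. Since $\hat g^{1/2}$ is $1$-Lipschitz, $\|v\|\lesssim\chi\hat g^{1/2}/M\lesssim\chi M^{-1/2}$. Gaussian integration by parts gives
\[
\E\,w(\omega)\Xi_\omega=\E\Big[\Big(\sum_{s=0}^{n-1}h_se^{-is\omega}\sum_{t\in I_0}R_{2n+s-t}v_t\Big)\otimes J_1(\omega)\Big].
\]
All the lags here exceed $n$. By Young's inequality, the first factor has norm at most $\|v\|\sum_{k>n}\|R_k\|\le L\|v\|/n$. Lemma \ref{aux} gives $\E\chi\|J_1\|\lesssim M^{1/2}$. Hence $\|\E\xi_u\|\lesssim1/n\lesssim\sigma$.

For the fluctuation we use the inequality of Maurey and Pisier \cite{Pis}. Let $X$ be a centered Gaussian vector, $\tilde X$ an independent copy, and $\Phi$ a $C^1$ map into a Hilbert space whose derivative grows at most polynomially. Then
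\[
\E\|\Phi(X)-\E\Phi(X)\|^4\le(\pi/2)^4\,\E\|\Phi'(X)\tilde X\|^4 .
\]
The proof integrates the derivative along $X\cos\vartheta+\tilde X\sin\vartheta$ and is valid in any dimension. Let $\tilde\E$ denote expectation over $\tilde X$ only. Given $X$, the vector $\Phi'(X)\tilde X$ is centered Gaussian, so its fourth moment is at most $3(\tilde\E\|\Phi'(X)\tilde X\|^2)^2$. Taking $\Phi=\xi_u$, it remains to show that $\tilde\E\|\Phi'(X)\tilde X\|^2$ has $L^2$ norm $O(\sigma^2)$.

Let $\tilde J_j$ be computed from $\tilde X$, and abbreviate $\varphi'(\hat g/M)$ to $\varphi'$. Then
\[
\Phi'(X)\tilde X=\int we^{iu\omega}\tilde J_1\otimes J_1+\int we^{iu\omega}J_1\otimes\tilde J_1+\int\dot we^{iu\omega}\Xi_\omega,
\qquad \dot w=\frac{2\varphi'}M\,\big(\kappa*\operatorname{Re}\langle J_0,\tilde J_0\rangle\big).
\]
The conditional second moment of each of the first two integrals is at most
\[
\iint\chi(\omega)\chi(\omega')\,\|J_1(\omega)\|\|J_1(\omega')\|\,|\E\langle J_1(\omega),J_1(\omega')\rangle|\,d\omega\,d\omega' .
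\]
By Minkowski's and H\"older's inequalities and Lemma \ref{aux}, its $L^2$ norm is at most a constant times
\[
\frac1n\iint\kappa(\omega-\omega')\,b(\omega)^{3/2}b(\omega')^{1/2}d\omega\,d\omega'\lesssim\frac1n\int b^2\lesssim\sigma^2 .
\]

For the third integral, fix $X$ and a real $f\in L^2(-\pi,\pi)$, and put $\psi=\kappa*(f\varphi')$. Then
\[
\int f\dot w=\frac2M\sum_{t=0}^{n-1}h_t\Big\langle\operatorname{Re}\int\psi(\alpha)J_0(\alpha)e^{it\alpha}d\alpha,\ \tilde X_t\Big\rangle .
\]
Use the bound $L$ on the covariance operator, $h_t^2\lesssim1/n$, Bessel's inequality and $\psi^2\le2\kappa*(f\varphi')^2$. These give
\[
\tilde\E\Big(\int f\dot w\Big)^2\lesssim\frac1{M^2n}\int\psi^2\|J_0\|^2\lesssim\frac1{M^2n}\int(f\varphi')^2\hat g\lesssim\frac1n\int\chi f^2 .
\]
Apply this to the real and imaginary parts of each coordinate of $e^{iu\omega}\Xi_\omega$, and sum. The third integral has conditional second moment $O(n^{-1}\int\chi\|\Xi_\omega\|^2)$. Since $\|\Xi_\omega\|\le\|J_1\|^2+\E\|J_1\|^2$, Lemma \ref{aux} bounds the $L^2$ norm of this by $O(n^{-1}\int b^2)=O(\sigma^2)$.
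\end{proof}

We can now finish the proof. The coefficients of $\bar\F$ are $\varrho_uR_u$, where $\varrho_u=2\pi\sum_th_th_{t+u}\in[0,1]$ and $h$ is extended by zero. So $\bar\F$ is admissible in (\ref{wls}). Also $1-\varrho_u=\pi\sum_t(h_{t+u}-h_t)^2\lesssim\min(1,u^2/n^2)$, whence $\int\|\bar\F_\omega-\F_\omega\|^2d\omega\lesssim n^{-2}$.

Let $\Delta(\omega)=\check\F_\omega-\bar\F_\omega$ have coefficients $\Delta_u$, and put $x^2=\int\|\Delta(\omega)\|^2d\omega$. We have $\sum_u(1+|u|^p)\|\Delta_u\|\le2L$. Splitting the sum over lags at $|u|=m$ gives
\begin{equation}\label{sup}
\sup_\omega\|\Delta(\omega)\|\le\min\{L,\ \sqrt m\,x+Lm^{-p}\}.
\end{equation}
This prevents $\Delta$ from concentrating on the discarded frequencies, as in the uncertainty principle of Donoho and Stark (1989) \cite{DS}. Indeed, $w=1$ outside the sets $A_1=\{\bar g>M/2\}$ and $A_2=\{\bar g\le M/2,\ \hat g>M\}$. By (\ref{b}) and Lemma \ref{aux}(ii), their Lebesgue measures satisfy $|A_1|\le(4L/M)^r\le1/(4m)$ and $\E|A_2|\lesssim e^{-cM}$. Thus (\ref{sup}) yields
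\[
x^2\le\int w\|\Delta\|^2+\frac{x^2}2+L^2m^{-2p-1}+L^2|A_2| .
\]
Set $\tau_u'=(\sigma|u|/m)1\{|u|>m\}$. Since $\check\F$ minimizes (\ref{wls}),
\[
\int w\|\Delta\|^2\le\frac1\pi\sum_{|u|<n}\|\xi_u\|\|\Delta_u\|
\le x\Big(\sum_{|u|<n}(\|\xi_u\|-\tau'_u)_+^2\Big)^{1/2}+L\sigma m^{-p}.
\]
By Lemma \ref{noise} and the inequality $(y-\tau)_+^2\le y^4/\tau^2$, the sum in parentheses has expectation at most a constant times $m\sigma^2+\sigma^2\sum_{|u|>m}m^2/u^2\lesssim m\sigma^2$. Combining these bounds,
\[
\E x^2\lesssim m\sigma^2+\sigma m^{-p}+m^{-2p-1}+e^{-cM}\lesssim m^{-2p-1},
\]
uniformly over $\mathcal G_r$. As $n^{-2}\lesssim m^{-2p-1}$, the theorem follows. \qed

\end{document}
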